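# A Short Proof of the Exact Formula for Radius of Robust Feasibility of Uncertain Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the Chuong–Jeyakumar formula for the radius of robust feasibility. The hypotheses are the original ones: the nominal linear program is feasible, and its constraints are perturbed by multiples of one compact convex set having the origin in its interior. One inequality comes from evaluating a linear function. The other comes from taking the point of least norm in a compact convex set. No duality theorem, closure lemma or approximation argument is needed. The proof also produces a strictly feasible point at every uncertainty level below the radius.

**Keywords** Uncertain linear program · Radius of robust feasibility · Minkowski function · Least-norm point

**Mathematics Subject Classification** 90C05 · 90C17 · 90C34

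## 1 Introduction

The coefficients of a linear program are often known only approximately, and a decision that satisfies the estimated constraints may violate the true ones. Robust optimization, which goes back to Soyster [1] and is developed in [2], asks for a decision that is feasible for all coefficients in a prescribed uncertainty set. If that set is too large, no such decision exists. The *radius of robust feasibility* is the threshold size at which this happens.

For ball uncertainty, Goberna, Jeyakumar, Li and Vicente-Pérez [3, 4] identified the radius with the distance from the origin to the hypographical set of Cánovas, López, Parra and Toledo [5]. Chuong and Jeyakumar [6, Theorem 2.1] extended the formula to any compact convex uncertainty set with the origin in its interior, replacing the norm by a Minkowski function. The radius has also been studied for convex [7–9], conic [10] and mixed-integer programs [11]; see the survey [12].

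The proof in [6] starts from the characterization of infeasible semi-infinite systems by membership in the *closure* of a cone [13, Corollary 3.1.1]. The closure is then removed, at the cost of enlarging the uncertainty set, by a technical lemma [6, Lemma 2.4] that requires separation and estimates along sequences. Both inequalities in the formula are obtained through perturbations that tend to zero. The later treatment of conic programs under ball uncertainty follows the same scheme [10, Lemma 3.1 and Theorem 3.1]. We know of no simpler published proof of the general formula, although we have not examined the full texts of [8, 9, 11, 12].

Our aim is to prove the theorem of [6], under its original hypotheses, without meeting the closure problem. We replace the cone by a *compact* set, the convex hull of all the uncertain coefficient vectors together with the vector $(0_n,1)$ of the trivial constraint $0_n^\top x\le 1$. If the point of least norm in this set is zero, it yields the required point of the hypographical set. Otherwise, it yields a robust feasible point.

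The ingredients are classical. Lemma 2.1 below is a theorem of the alternative of the type due to Gordan [14] and Carver [15]; see [13, Chap. 3] for semi-infinite versions. Proving such an alternative by adjoining coordinate vectors to a convex hull and taking a nearest point is an idea found in von Neumann and Morgenstern [16, Sect. 16]. Expressing a robust constraint through a support function is standard [17], and it is used for the radius in [11]. Our contribution is the observation that these devices give the whole formula directly. No cited result is used in the proofs.

Section 2 contains the complete proof. Section 3 uses it to construct strictly feasible points and to recover the positivity criterion of [6]. Section 4 concludes.

## 2 A Short Proof of the Exact Radius Formula

We first describe the setting of [6]. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{conv}$ for the convex hull, and $\mathbb R_+:=[0,+\infty[$.

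Fix nominal data $q_j:=(\bar a_j,\bar b_j)\in\mathbb R^n\times\mathbb R$, $j=1,\dots,p$, and a compact convex set $Z\subset\mathbb R^{n+1}$ with $0_{n+1}\in\operatorname{int}Z$. The *Minkowski function* of $Z$ is
$$
\phi_Z(y):=\inf\{t>0: y\in tZ\},\qquad y\in\mathbb R^{n+1}.
$$
At the uncertainty level $\alpha\in\mathbb R_+$, the constraints of the robust counterpart are
$$
a^\top x-b\le 0\qquad\text{for all }(a,b)\in q_j+\alpha Z,\quad j=1,\dots,p. \tag{PR$_\alpha$}
$$
The objective function has no effect on feasibility, so we omit it. The system $(\mathrm{PR}_0)$ consists of the nominal constraints. A point $x\in\mathbb R^n$ is *strictly feasible* for $(\mathrm{PR}_\alpha)$ if it satisfies all of these inequalities strictly.

**Definition 2.1** (Radius of robust feasibility [3, 4, 6]) The *radius of robust feasibility* is
$$
\rho:=\sup\{\alpha\in\mathbb R_+:(\mathrm{PR}_\alpha)\text{ is feasible}\}.
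$$

Put $P:=\operatorname{conv}\{q_1,\dots,q_p\}$ and $e:=(0_n,1)$. The *hypographical set* of the nominal system is
$$
H:=\operatorname{conv}\{(-\bar a_j,-\bar b_j):j=1,\dots,p\}+\mathbb R_+(0_n,-1)=-P-\mathbb R_+e.
$$
For $t\in\mathbb R_+$, let
$$
C_t:=\{(1-s)(q+tz)+se:\ s\in[0,1],\ q\in P,\ z\in Z\}.
$$
Since $P+tZ$ is convex, $C_t$ is the convex hull of $(P+tZ)\cup\{e\}$. It is compact, being a continuous image of $[0,1]\times P\times Z$, and so it has a point of least norm.

**Lemma 2.1** (Least-norm alternative) *Let $t\in\mathbb R_+$, and let $w=(u,v)\in\mathbb R^n\times\mathbb R$ be a point of least norm in $C_t$.*

(i) *If $w=0_{n+1}$, then $H\cap tZ\ne\emptyset$.*

(ii) *If $w\ne0_{n+1}$, then $v>0$ and $-u/v$ is strictly feasible for $(\mathrm{PR}_t)$.*

*Proof* (i) We have $(1-s)(q+tz)+se=0_{n+1}$ for some $s\in[0,1]$, $q\in P$ and $z\in Z$. Here $s<1$ because $e\neq 0_{n+1}$. Hence $tz=-q-\frac{s}{1-s}\,e\in H$.

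(ii) Let $y\in C_t$. By convexity of $C_t$, the quadratic $\theta\mapsto\|w+\theta(y-w)\|^2$ attains its minimum over $[0,1]$ at $\theta=0$. Its derivative there is thus nonnegative, which gives
$$
w^\top y\ge\|w\|^2>0.
$$
Taking $y=e$ gives $v>0$. Taking $y=(a,b)\in q_j+tZ$ gives $a^\top u+bv>0$, that is, $a^\top(-u/v)-b<0$. $\square$

**Theorem 2.1** (Exact radius formula of Chuong and Jeyakumar) *Let $Z$ be compact and convex with $0_{n+1}\in\operatorname{int}Z$, and suppose that $(\mathrm{PR}_0)$ is feasible. Then*
$$
\rho=\inf_{(a,b)\in H}\phi_Z(a,b). \tag{1}
$$

*Proof* By the definition of $\phi_Z$, the right-hand side of (1) equals
$$
r:=\inf\{t>0:H\cap tZ\ne\emptyset\}.
$$

[**Proving $\rho\le r$**] Let $x$ be feasible for $(\mathrm{PR}_\alpha)$. Put $\ell(a,b):=a^\top x-b$ and $m:=\max_Z\ell$. The linear function $\ell$ is nonzero and $0_{n+1}\in\operatorname{int}Z$, so $m>0$. Feasibility of $x$ says that $\ell(-q_j)\ge\alpha m$ for all $j$. Since also $\ell(-e)=1$, we have, for every $t>0$,
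$$
\ell\ge\alpha m\ \text{ on }H,\qquad \ell\le tm\ \text{ on }tZ.
$$
Thus $\alpha\le t$ whenever $H$ meets $tZ$, and so $\rho\le r$.

[**Proving $r\le\rho$**] Nominal feasibility gives $\rho\ge0$. For any $t>\rho$, the system $(\mathrm{PR}_t)$ is infeasible, so case (ii) of Lemma 2.1 cannot occur. By case (i), $H$ meets $tZ$, and so $r\le t$. Hence $r\le\rho$. $\square$

**Remark 2.1** The original proof relies on three auxiliary results: the sublinearity, continuity and level-set properties of $\phi_Z$, the dual characterization of semi-infinite feasibility, and the closure lemma [6, Lemmas 2.2–2.4]. None of them is needed above. The function $\phi_Z$ enters only through its definition, and the only existence theorem used is that a continuous function attains its extrema on a nonempty compact set.

## 3 Strictly Feasible Points and Positivity of the Radius

The same construction describes the levels below the radius, and it provides a robust feasible point at each of them.

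**Corollary 3.1** (Strict feasibility below the radius) *Under the hypotheses of Theorem 2.1, let $\alpha\in\mathbb R_+$. Then $(\mathrm{PR}_\alpha)$ has a strictly feasible point if and only if $\alpha<\rho$. In that case, one such point is $-u/v$, where $(u,v)$ is the point of least norm in $C_\alpha$.*

*Proof* Let $\alpha<\rho$. Since $\phi_Z\le\alpha$ on $\alpha Z$, formula (1) gives $H\cap\alpha Z=\emptyset$. So case (ii) of Lemma 2.1 holds with $t=\alpha$.

Conversely, let $x$ be strictly feasible for $(\mathrm{PR}_\alpha)$, and define $\ell$ and $m$ as in the proof of Theorem 2.1. The maximum $m$ is attained, so $\ell(q_j)+\alpha m<0$ for $j=1,\dots,p$. These finitely many inequalities remain true for some $\alpha'>\alpha$. Then $x$ is feasible for $(\mathrm{PR}_{\alpha'})$, and $\rho\ge\alpha'>\alpha$. $\square$

For $\alpha=0$, the corollary says that $\rho>0$ exactly when the nominal system has a strictly feasible point. This is the criterion of [6, Proposition 2.1].

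The next example shows why the vector $e$ is included in $C_\alpha$.

**Example 3.1** (The role of the trivial constraint) Let $n=p=1$, $q_1=(1,0)$ and $Z=[-1,1]^2$. Then $H=\{(-1,b):b\le0\}$ and $\phi_Z$ is the maximum norm, so (1) gives $\rho=1$.

Let $0\le\alpha<1$. The point of least norm in $q_1+\alpha Z$ is $(1-\alpha,0)$. Its last coordinate vanishes, so it determines no point $x$. Once $e$ is adjoined, the point of least norm lies on the edge from $(0,1)$ to $(1-\alpha,-\alpha)$ and equals
$$
(u,v)=\frac{1-\alpha}{2(1+\alpha^2)}\,(1+\alpha,\ 1-\alpha).
$$
It gives $x=-(1+\alpha)/(1-\alpha)$. The robust constraint is $x+\alpha(|x|+1)\le0$, and its left-hand side equals $-1$ at this point. At $\alpha=1$ the constraint has no solution, so the supremum in Definition 2.1 need not be attained.

## 4 Conclusions

For a feasible nominal linear program and a compact convex uncertainty set with the origin in its interior, the exact radius formula follows from one linear estimate and one least-norm point. Using a compact convex hull in place of a cone removes the closure problem, and adjoining the trivial constraint ensures that a nonzero least-norm point yields a robust feasible point. The same argument shows that strict robust feasibility holds exactly at the levels below the radius.
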